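# Sharp Metric Entropy of Smooth Function Classes with Values in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions on $[0,1]^d$ whose partial derivatives up to order $m$ lie in a subset $B$ of a Hilbert space. When the $\epsilon$-entropy of $B$ is $O(\epsilon^{-\tau})$, Park and Muandet bounded the $\delta$-entropy of this class by $O(\delta^{-(d/m+\tau)})$. We show that this exponent is never optimal, and we determine the optimal one for all $d$, $m$ and $\tau$. If $\tau<2$ and $d<2m$, it is an explicit number strictly between $\max\{d/m,\tau\}$ and $d/m+\tau$. In this range our upper and lower bounds agree up to constants, apart from at most $m-1$ values of $\tau$. Outside this range the exponent is $\max\{d/m,\tau\}$. We also sharpen the bound for sets of finite box-counting dimension, and give applications to regression.

## 1 Introduction

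Metric entropy is the usual link between the size of a function class and the behaviour of the empirical process that it indexes (van der Vaart and Wellner, 1996; van de Geer, 2000). The basic example is the class of real functions on $[0,1]^d$ with bounded derivatives up to order $m$, whose entropy has order $\delta^{-d/m}$ (Kolmogorov and Tikhomirov, 1959). Regression with functional responses (Kadri et al., 2016) and conditional mean embeddings (Grünewälder et al., 2012) call for analogues with values in a Hilbert space.

Park and Muandet (2022, Theorems 3.1–3.3) obtained such analogues for the class $\mathcal G^m_B$ of functions whose derivatives of orders $0,\dots,m$ take values in a totally bounded set $B$. Their bounds are:

- $\delta^{-d/m}$ if $B$ has finite Assouad dimension;
- $\delta^{-d/m}\log(1/\delta)$ if $B$ has finite upper box-counting dimension;
- $\delta^{-(d/m+\tau)}$ if $B$ has entropy $O(\epsilon^{-\tau})$.

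The first is optimal. We know of no later improvement of the other two for general $B$. Related work covers functions of bounded variation with values in metric spaces (Capuani et al., 2019). When $B$ is a ball of smooth functions, $\mathcal G^m_B$ is a class of mixed smoothness, a setting in which the maximum of the two exponents is the familiar answer (see Dũng et al., 2018).

For general $B$, neither the sum nor the maximum is always correct. For example, when $d=1$ and $\tau<2$, our main result gives the exact worst-case order
$$\delta^{-\kappa}\Big(\log\frac1\delta\Big)^{1-\kappa/\tau},\qquad \kappa=\frac{\tau}{1-\big(\frac{2-\tau}{2+\tau}\big)^m}.$$
Integration carries $B$ into its convex hull, which may be much larger than $B$. However, each intermediate derivative must again lie in $B$. Our upper bound uses these constraints one after another, and our lower bound saturates them simultaneously.

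Several classical ideas enter the proofs. The upper bound uses multiscale polynomial approximation (Birman and Solomjak, 1967), the entropy of convex hulls (Carl et al., 1999), and restriction to coordinate lines, as in Gagliardo's proof of the Sobolev inequality. The lower bound uses box splines (de Boor et al., 1993), which in one variable are iterated convolutions of indicators (Hörmander, 1983, Section 1.3). Concentrating derivatives on thin sets is a device familiar from Sobolev spaces with exponent below one (Peetre, 1975).

Section 2 collects facts about convex hulls. Section 3 states and proves the main results, and Section 4 applies them to statistical learning.

### 1.1 Mathematical Preliminaries & Notations

Let $\mathcal Y$ be a real separable Hilbert space with norm $\|\cdot\|$ and closed balls $\mathcal B(y,r)$. In all lower bounds, $\mathcal Y$ is infinite-dimensional, with orthonormal basis $(e_a)_{a\ge1}$. We write $\operatorname{aco}A$ for the closed convex hull of $A\cup(-A)$.

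**Smooth functions.** Let $\mathcal X=[0,1]^d$, and put $[p]=p_1+\dots+p_d$ for $p\in\mathbb N_0^d$. For $m\ge1$ and nonempty $B\subset\mathcal B(0,K_B)$, let $\mathcal G^m_B$ consist of the $m$-times differentiable functions $g:\mathcal X\to\mathcal Y$ with
$$D^pg(x)\in B\qquad\text{for all }x\in\mathcal X,\ [p]\le m.$$
Derivatives at the boundary are one-sided.

**Covering numbers.** For a seminorm $|\cdot|$, let $N(\delta,\mathcal F,|\cdot|)$ be the least number of closed balls of radius $\delta$ covering $\mathcal F$, and let $H=\log N$. Centres may lie outside $\mathcal F$; requiring them to lie inside changes $\delta$ by at most a factor of 2. An omitted seminorm is $\|\cdot\|$ for subsets of $\mathcal Y$, and the uniform norm $\|\cdot\|_\infty$ for function classes.

If $|f|\le\sum_j|f|_j$ for all $f\in\mathcal F-\mathcal F$, then
$$H\Big(2\sum_j\delta_j,\mathcal F,|\cdot|\Big)\le\sum_jH(\delta_j,\mathcal F,|\cdot|_j).\tag{1}$$
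To see this, intersect the covers and pick one member of $\mathcal F$ from each nonempty intersection. Countably many seminorms are allowed: if the right side is finite, all but finitely many covers consist of one ball. Likewise, if $|f|\le\max_j|f|_j$, then (1) holds with radius $2\max_j\delta_j$.

**Constants.** Positive constants $C,c$ depend only on $d$, $m$ and the exponents in the statement at hand. Constants $K$ may also depend on $K_B$ and on the constant $M$ below. All may change from line to line. We write $L=\log(1/\delta)$.

## 2 Entropy of Convex Hulls in a Hilbert Space

We consider two conditions on $B$, each with parameters $M,\tau>0$:
$$H(\epsilon,B)\le M\epsilon^{-\tau}\quad\text{for all }\epsilon>0,\tag{exp}$$
$$N(\epsilon,B)\le M\epsilon^{-\tau}\quad\text{for all }0<\epsilon\le1.\tag{box}$$
A set of upper box-counting dimension $\tau_{\rm box}$ satisfies (box), with some $M$, for every $\tau>\tau_{\rm box}$.

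A linear functional has the same supremum on a set as on its closed convex hull. Sudakov's minoration and Dudley's bound (Ledoux and Talagrand, 1991, Theorems 3.18 and 11.17) therefore give, for symmetric $A\subset\mathcal B(0,b)$ and all $\epsilon>0$,
$$\epsilon\sqrt{H(\epsilon,\operatorname{aco}A)}\le C\int_0^b\sqrt{H(u,A)}\,du.\tag{2}$$
The following consequences are standard; see Carl et al. (1999) and Gao (2001). We need the dependence on $M$ and $b$.

**Lemma 2.1.** *Let $B\subset\mathcal B(0,1)$ satisfy (exp) with $M\ge1$.*

*(i) If $\tau<2$ and $A_b=\operatorname{aco}\big((B-B)\cap\mathcal B(0,b)\big)$, then $H(\epsilon,A_b)\le CMb^{2-\tau}\epsilon^{-2}$ for all $b,\epsilon>0$.*

*(ii) Let $\gamma\ge\max\{\tau,2\}$ and $\epsilon\le1$. Then $H(\epsilon,\operatorname{aco}B)$ is at most $CM\epsilon^{-\gamma}$ if $\gamma>2$, and at most $CM\epsilon^{-2}\log^2(2/\epsilon)$ if $\gamma=2$.*

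*(iii) If $B$ is convex, then $H(\epsilon,\operatorname{aco}B)\le CM\epsilon^{-\tau}$ for all $\epsilon>0$.*

*Proof.* For (i), insert $H(u,B-B)\le2M(u/2)^{-\tau}$ into (2).

For (ii), let $A$ be a maximal subset of $B$ with pairwise distances exceeding $\epsilon$. For $u\le1$ we have $H(u,A\cup-A)\le\log2+M\max\{u,\epsilon/2\}^{-\gamma}$. Apply (2) to $A\cup-A$, and note that $\operatorname{aco}B$ lies within $\epsilon$ of $\operatorname{aco}A$.

For (iii), $\operatorname{aco}B$ is the closure of $\{ty-(1-t)y':y,y'\in B,\ t\in[0,1]\}$. Discretise $t$, $y$ and $y'$. ∎

Under (box), we use the following result, which extends work of Ball and Pajor (1990).

**Theorem 2.2** (Carl, 1997; van der Vaart and Wellner, 1996, Theorem 2.6.9). *If $B$ satisfies (box), then $H(\epsilon,\operatorname{aco}B)\le K\epsilon^{-2\tau/(2+\tau)}$ for all $\epsilon>0$.*

## 3 Entropy of Smooth Vector-Valued Function Classes

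For $0<\tau<2$ and $d<2m$, define
$$\rho=\frac{2-\tau}{2+\tau},\qquad \kappa_k=\frac{\tau\,\big(1+(d-1)\rho^k\big)}{1-\rho^k+\tau(m-k)\rho^k},\qquad \kappa=\max_{0\le k\le m}\kappa_k .$$
Call $\tau$ *exceptional* if the maximum is attained at more than one $k$. Lemma 3.8 shows that there are at most $m-1$ exceptional values, and none when $d=1$. It also shows that
$$\max\Big\{\frac dm,\tau\Big\}<\kappa\le\frac dm+\tau-\frac{d\tau}{2m}<2.\tag{3}$$

Theorem 3.1 is our main result. Theorem 3.2 treats the remaining parameters and convex sets, and Theorem 3.3 treats condition (box). The proofs are in Section 3.2.

**Theorem 3.1.** *Let $0<\tau<2$ and $d<2m$.*

*(i) If $B$ satisfies (exp) and $\tau$ is not exceptional, then for all sufficiently small $\delta$,*
$$H(\delta,\mathcal G^m_B)\le K\,\delta^{-\kappa}\Big(\log\frac1\delta\Big)^{1-\kappa/\tau}.$$
*For exceptional $\tau$, the same bound holds with an additional factor $L^{1+\kappa}$.*

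*(ii) For all $M,K_B>0$, there is a set $B\subset\mathcal B(0,K_B)$ satisfying (exp) such that, for all sufficiently small $\delta$,*
$$H(\delta,\mathcal G^m_B)\ge K^{-1}\delta^{-\kappa}\Big(\log\frac1\delta\Big)^{1-\kappa/\tau}.$$
*This lower bound holds even in the norm of $L^2(\mathcal X,dx;\mathcal Y)$.*

**Theorem 3.2.** *Let $B$ satisfy (exp), and put $\mu=\max\{d/m,\tau\}$. If $\mu\ge2$ or $B$ is convex, then for all sufficiently small $\delta$,*
$$H(\delta,\mathcal G^m_B)\le K\delta^{-\mu}L^{\mu+3}.$$
*The logarithmic factor can be omitted if $\tau\ne d/m$ and either $\mu>2$ or $B$ is convex.*

*Conversely, if $B$ contains a nontrivial segment centred at $0$ and $H(\epsilon,B)\asymp\epsilon^{-\tau}$ as $\epsilon\to0$, then $H(\delta,\mathcal G^m_B)$ is at least a constant multiple of $\delta^{-\mu}$ for small $\delta$. Such sets exist for every $\tau>0$.*

**Theorem 3.3.** *Put $\beta=1-\frac dm\big(\frac12+\frac1\tau\big)$.*

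*(i) If $B$ satisfies (box) and $\beta\ne0$, then for all sufficiently small $\delta$,*
$$H(\delta,\mathcal G^m_B)\le K\delta^{-d/m}L^{\max\{\beta,0\}}.$$

*(ii) For every $\tau>1$, there is a set $B$ of finite upper box-counting dimension with $H(\delta,\mathcal G^m_B)\ge c\,\delta^{-d/m}L^\beta$ for all sufficiently small $\delta$. If $d=1$, this set satisfies (box) with the same $\tau$.*

Thus the logarithm in Park and Muandet's second bound can be removed for every set of finite upper box-counting dimension exactly when $d\ge2m$. For $d<2m$, the smallest power of the logarithm valid for all such sets is $1-d/(2m)$.

Theorems 3.1 and 3.2, together with (3), also decide when the entropy integral converges. The earlier bound gives convergence only for $d/m+\tau<2$.

**Corollary 3.4.** *Let $\mathcal Y$ be infinite-dimensional. The integral $\int_0^1\sqrt{H(\delta,\mathcal G^m_B)}\,d\delta$ is finite for every $B$ satisfying (exp) if and only if $\tau<2$ and $d<2m$.*

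### 3.1 Examples

**Example 3.5.** For $d=1$ we have $\kappa=\tau/(1-\rho^m)$. With $\tau=1$ and $m=1,2,3$, the optimal exponents are $3/2$, $9/8$ and $27/26$, in place of $2$, $3/2$ and $4/3$. The excess over $\tau$ decays geometrically in $m$.

**Example 3.6.** For $d=m=2$ and $\tau<2$, the maximum occurs only at $k=1$. Hence $\kappa=4/(4-\tau)$, in place of $1+\tau$.

**Example 3.7.** Let $B$ be a ball of $C^{m'}([0,1]^{d'})$ centred at $0$, viewed in $\mathcal Y=L^2([0,1]^{d'})$. It is convex, with $\tau=d'/m'$. Theorem 3.2 replaces the exponent $d/m+d'/m'$ of Park and Muandet (2022, Example 3.9) by $\max\{d/m,d'/m'\}$, as the theory of mixed smoothness would suggest.

### 3.2 Proofs of the Main Results

For the upper bounds, we rescale so that $K_B=1$, and increase $M$ so that $M\ge1$. We begin with a decomposition common to all three theorems.

#### A multiscale decomposition

For $j\ge0$, let $\Gamma_j=\{l/(m2^j):0\le l\le m2^j\}$. For $f:[0,1]\to\mathcal Y$, let $I_jf$ interpolate $f$ on $\Gamma_j$ by a polynomial of degree at most $m$ on each dyadic interval of length $2^{-j}$. Then
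$$\|I_jf\|_\infty\le C\max_{t\in\Gamma_j}\|f(t)\|,\qquad I_jI_{j-1}=I_{j-1}.$$
For $j\ge1$, put $Q_jf=f-I_{j-1}f$, so that $I_j-I_{j-1}=I_jQ_j$.

If $0\le q\le m$ and $f^{(q)}$ takes values in a bounded set $A$, then
$$Q_jf(t)\in C2^{-jq}\operatorname{aco}A\qquad\text{for all }t\in[0,1].\tag{4}$$
Indeed, take a dyadic interval of length $2^{1-j}$ containing $t$. Subtract from $f$ its Taylor polynomial of degree $q-1$ at the left endpoint, or nothing if $q=0$. This leaves $Q_jf(t)$ unchanged. By the scalar Taylor theorem and the Hahn–Banach theorem, the remainder lies in $2^{(1-j)q}\operatorname{aco}A$ throughout the interval. Finally, $Q_jf(t)$ is a combination of at most $m+2$ values of the remainder, with bounded coefficients.

For $g:\mathcal X\to\mathcal Y$, let a superscript $(l)$ denote action in the $l$-th variable, and define
$$\|g\|_{(j)}=\max_{x\in\Gamma_j^d}\|g(x)\|,\qquad |g|_j=\max_{1\le l\le d}\ \max_{x\in\Gamma_j^d}\|Q_j^{(l)}g(x)\|.$$
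The operators $\mathbf I_j=I_j^{(1)}\cdots I_j^{(d)}$ satisfy
$$\mathbf I_j-\mathbf I_{j-1}=\sum_{l=1}^dI_j^{(1)}\cdots I_j^{(l)}I_{j-1}^{(l+1)}\cdots I_{j-1}^{(d)}Q_j^{(l)}.$$
Since $\Gamma_{j-1}\subset\Gamma_j$, this gives $\|(\mathbf I_j-\mathbf I_{j-1})g\|_\infty\le C|g|_j$. For continuous $g$ we have $\mathbf I_jg\to g$ uniformly, so for every $J\ge0$,
$$\|g\|_\infty\le C\|g\|_{(J)}+C\sum_{j>J}|g|_j.\tag{5}$$
Covering each grid value separately gives
$$H(\epsilon,\mathcal G^m_B,\|\cdot\|_{(J)})\le C2^{Jd}H(\epsilon,B).\tag{6}$$
Similarly, (4) with $q=m$ gives $H(C\epsilon,\mathcal G^m_B,|\cdot|_j)\le C2^{jd}H(2^{jm}\epsilon,\operatorname{aco}B)$.

Let $0<\delta<1$, and let $j_1$ be the least integer with $2^{-j_1m}\le\delta$. By (4), the terms of (5) with $j>j_1$ total at most $C\delta$ on $\mathcal G^m_B$. Hence (1) gives, for $0\le J\le j_1$ and any $\delta_j>0$,
$$H\Big(C\delta+C\sum_{j=J}^{j_1}\delta_j,\ \mathcal G^m_B\Big)\le C2^{Jd}H(\delta_J,B)+C\sum_{J<j\le j_1}2^{jd}H(2^{jm}\delta_j,\operatorname{aco}B).\tag{7}$$

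Suppose now that $H(\epsilon,\operatorname{aco}B)\le M'\epsilon^{-\gamma}$ for all $\epsilon>0$. The $j$-th summand in (7) is then at most $M'2^{j(d-m\gamma)}\delta_j^{-\gamma}$. Here and below, $\eta>0$ is a sufficiently small constant.

If $\gamma<d/m$, take $J=0$ and $\delta_j=\delta2^{-\eta(j_1-j)}$. Summing geometric series gives
$$H(\delta,\mathcal G^m_B)\le CM'\delta^{-d/m}.\tag{8}$$
If $\gamma>d/m$, take $\delta_j=\delta2^{-\eta(j-J)}$. This gives, for $0\le J\le j_1$,
$$H(C\delta,\mathcal G^m_B)\le C2^{Jd}\big(H(\delta,B)+M'(2^{Jm}\delta)^{-\gamma}\big).\tag{9}$$

These estimates will suffice for the upper bounds in Theorems 3.2 and 3.3. Theorem 3.1 needs the intermediate derivatives as well.

#### The exponents

Let $\tau<2$ and $d<2m$. For $0\le k\le m$, set
$$\sigma_k=\frac{1-\rho^k}{\tau},\qquad \theta_k=\frac12+\sum_{l=1}^k\rho^l,\qquad \lambda_k=m-k-\frac12-(d-1)\theta_k,\qquad \chi_k=\frac{\rho^k}{1+(d-1)\rho^k}.$$
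From $1/(1-\rho)=1/\tau+1/2$ we obtain
$$\theta_k=\frac12+\Big(1-\frac\tau2\Big)\sigma_k=\sigma_k+\frac{\rho^k}2,\qquad \sigma_{k+1}=\theta_k+\frac{\rho^{k+1}}2\quad(k<m).\tag{10}$$
The sequence $\lambda_k$ is strictly decreasing, with $\lambda_0=m-d/2>0>\lambda_m$. Let $i\in\{1,\dots,m\}$ be the index with $\lambda_{i-1}>0\ge\lambda_i$.

**Lemma 3.8.** *We have $\kappa=\kappa_i$ and*
$$1/\kappa=\theta_{i-1}+\lambda_{i-1}\chi_i=\theta_i+\lambda_i\chi_i.\tag{11}$$
*The value $\tau$ is exceptional exactly when $\lambda_i=0$. This happens for at most $m-1$ values of $\tau$, and never if $d=1$. Moreover, (3) holds.*

*Proof.* Put $s_k=1/\kappa_k$. By (10),
$$s_k=\frac{\sigma_k+(m-k)\rho^k}{1+(d-1)\rho^k}=\theta_k+\lambda_k\chi_k.$$
For $k\ge1$ we have $(\lambda_{k-1}-\lambda_k)\chi_k=\rho^k=\theta_k-\theta_{k-1}$, so also $s_k=\theta_{k-1}+\lambda_{k-1}\chi_k$. Therefore
$$s_{k+1}-s_k=\lambda_k(\chi_{k+1}-\chi_k).$$
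As $\chi_k$ is strictly decreasing, $s_k$ is minimised at $i$, and the minimiser is unique exactly when $\lambda_i\neq0$.

If $d=1$, no $\lambda_k$ vanishes. If $d\ge2$, each of $\lambda_1,\dots,\lambda_{m-1}$ is strictly monotone in $\tau$, so each vanishes at most once.

The first inequality of (3) follows from $s_i<s_0=m/d$ and $s_i\le\theta_i<1/\tau$. Next, the inequalities $\theta_i\ge\frac12+i\rho^i$ and $m\ge i$ give, respectively,
$$s_i\ge\tfrac12+(m-d/2)\chi_i,\qquad \tau s_i\ge1-d\chi_i.$$
Eliminating $\chi_i$ yields $\big(d+\tau(m-d/2)\big)s_i\ge m$, which is the second inequality of (3). The last is equivalent to $(2-\tau)(2-d/m)>0$. ∎

#### The upper bound in Theorem 3.1

Let $\mathcal F_k$ denote $\mathcal G^k_B$ for the domain $[0,1]$, and let $\mathcal F_0$ be the set of all functions $[0,1]\to B$.

**Lemma 3.9.** *Let $B\subset\mathcal B(0,1)$ satisfy (exp) with $M\ge1$ and $\tau<2$. For all $0\le k\le r\le m$, all real $n>0$ and all $j\ge1$, writing $h=2^{-j}$, we have*
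$$H(Cn^{-\sigma_k},\mathcal F_k)\le CMn,\tag{12}$$
$$H\big(Ch^{r-k-1/2}n^{-\theta_k},\mathcal F_r,|\cdot|_j\big)\le CMn.\tag{13}$$

*Proof.* For $k=0$, (12) is trivial because $\sigma_0=0$. We show that (12) for $k$ implies (13) for $k$, and that the latter implies (12) for $k+1$.

*Step 1.* Assume (12) for $k$. If $f\in\mathcal F_r$, then $f^{(r-k)}\in\mathcal F_k$. We can therefore split $\mathcal F_r$ into at most $e^{CMn}$ parts such that any $f,f_0$ in the same part satisfy
$$\|(f-f_0)^{(r-k)}\|_\infty\le b:=Cn^{-\sigma_k}.$$
Fix a part and a member $f_0$ of it. For $f$ in this part, $(f-f_0)^{(r-k)}$ takes values in $(B-B)\cap\mathcal B(0,b)$. By (4),
$$Q_j(f-f_0)(t)\in Ch^{r-k}A_b\qquad(t\in\Gamma_j).$$
Put $\epsilon=b^{1-\tau/2}(nh)^{-1/2}$. Lemma 2.1(i) gives $H(\epsilon,A_b)\le CMnh$. Use this cover at each of the at most $2m/h$ points of $\Gamma_j$. The part splits into at most $e^{CMn}$ pieces of $|\cdot|_j$-diameter at most $Ch^{r-k}\epsilon$. By (10), this diameter is at most $Ch^{r-k-1/2}n^{-\theta_k}$, which proves (13).

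*Step 2.* Let $k<m$. For $n\le1$, (12) for $k+1$ is trivial. For $n>1$, put
$$J=\lceil\rho^{k+1}\log_2n\rceil,\qquad n_j=n2^{-\eta(j-J)},$$
where $\eta\theta_k<1/2$. Cover the values on $\Gamma_J$ with radius $(n2^{-J})^{-1/\tau}$. As in (6), this costs entropy at most $CMn$. For $j>J$, apply (13) with $r=k+1$ and with $n_j$ in place of $n$.

The entropies sum to at most $CMn$. The radii sum to at most
$$(n2^{-J})^{-1/\tau}+C2^{-J/2}n^{-\theta_k}\le Cn^{-\sigma_{k+1}},$$
by (10). Now (1) and (5) give (12) for $k+1$. ∎

*Proof of Theorem 3.1(i).* With $h=2^{-j}$, the seminorm $|g|_j$ is the maximum of the corresponding one-dimensional seminorms over at most $Ch^{1-d}$ axis-parallel segments. On each segment, a function in $\mathcal G^m_B$ restricts to a member of $\mathcal F_m$. Apply (13) on each, with $r=m$ and with $nh^{d-1}$ in place of $n$. We obtain
$$H\big(C2^{-j\lambda_k}n^{-\theta_k},\mathcal G^m_B,|\cdot|_j\big)\le CMn\qquad(0\le k\le m,\ n>0).\tag{14}$$

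Suppose first that $\lambda_i<0$. For $n\ge2$, put $j_*=\chi_i\log_2n$ and $n_j=n2^{-\eta|j-j_*|}$. Apply (14) with $n_j$ in place of $n$, taking $k=i-1$ for $j>j_*$ and $k=i$ for $1\le j\le j_*$. By (11), the radius at level $j$ is in both cases
$$Cn^{-1/\kappa}\,2^{-(|\lambda_k|-\eta\theta_k)|j-j_*|}.$$
For small $\eta$, these radii sum to at most $Cn^{-1/\kappa}$, and the entropies sum to at most $CMn$. At level $J=0$, use (6) with radius $n^{-1/\tau}\le n^{-1/\kappa}$. By (1) and (5), we get $H(Cn^{-1/\kappa},\mathcal G^m_B)\le CMn$. Equivalently,
$$H(\delta,\mathcal G^m_B)\le CM\delta^{-\kappa}\qquad(0<\delta\le1/2).\tag{15}$$

If $\lambda_i=0$, then $\theta_i=1/\kappa$, and we take $n_j=n/(1+j_*)$ for $1\le j\le j_*$ instead. The radii now sum to at most $C(\log n)^{1+1/\kappa}n^{-1/\kappa}$. So (15) holds with an additional factor $L^{1+\kappa}$.

It remains to gain the factor $L^{1-\kappa/\tau}$. Put
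$$\zeta=\tfrac12(\kappa-d/m)>0,\qquad \epsilon_0=\big(M/(\zeta L)\big)^{1/\tau},$$
so that $N(\epsilon_0,B)\le\delta^{-\zeta}$. Let $V$ be the span of the centres of a minimal $\epsilon_0$-cover of $B$. Let $B_V$ be its unit ball, and $\Pi$ the orthogonal projection onto $V^\perp$. The set $B'=\epsilon_0^{-1}\Pi B$ lies in the unit ball and satisfies (exp) with constant $M\epsilon_0^{-\tau}=\zeta L$. Moreover,
$$\mathcal G^m_B\subset\mathcal G^m_{B_V}+\epsilon_0\,\mathcal G^m_{B'}.$$

For $\epsilon<1$, the volumetric bound gives $H(\epsilon,B_V)\le\delta^{-\zeta}\log(3/\epsilon)\le C\delta^{-\zeta}\epsilon^{-d/(2m)}$. Apply (8) to $B_V$ and (15) to $B'$. For small $\delta$,
$$H(2\delta,\mathcal G^m_B)\le C\delta^{-\zeta-d/m}+C\zeta L\,(\epsilon_0/\delta)^{\kappa}\le K\delta^{-\kappa}L^{1-\kappa/\tau}.$$
In the exceptional case, the same argument carries the additional factor $L^{1+\kappa}$. ∎

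#### The lower bound in Theorem 3.1

We need a bump whose successive derivatives are supported on thinner and thinner slabs. Fix unit vectors $\xi_1,\dots,\xi_{d+m},v\in\mathbb R^d$, any $d$ of which are linearly independent. If $d=1$, take them all equal to $1$.

**Lemma 3.10.** *Let $h=w_0\ge w_1\ge\dots\ge w_m>0$, and put $t_j=w_{j+1}\cdots w_m$, with $t_m=1$. There is a function $\phi\in C^\infty(\mathbb R^d)$, supported within distance $Ch$ of $0$, with $\int\phi^2\ge ch^dt_0^2$, such that whenever $[p]=j\le m$:*

*(a) $|D^p\phi|\le Ct_j$;*

*(b) for every $x$, the set $\{t\in\mathbb R:D^p\phi(x-tv)\ne0\}$ is covered by at most $C$ intervals of length $Cw_j$.*

*Proof.* Put $\ell_1=\dots=\ell_d=w_0$ and $\ell_{d+j}=w_j$. Let $\nu_a$ be length measure on the segment $[0,\ell_a]\xi_a$. Let $\psi$ be a smooth probability density supported within distance $w_m$ of $0$.

For $S\subset\{1,\dots,d+m\}$, let $\phi_S$ be the convolution of $\psi$ with all $\nu_a$, $a\in S$. Take $\phi=\phi_{\{1,\dots,d+m\}}$. Its support is as stated and $\int\phi=h^dt_0$, so the Cauchy–Schwarz inequality gives the bound on $\int\phi^2$.

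For $a\in S$, the directional derivative along $\xi_a$ is
$$\partial_{\xi_a}\phi_S=\phi_{S\setminus\{a\}}-\phi_{S\setminus\{a\}}(\cdot-\ell_a\xi_a).\tag{16}$$
Call $S$ *$j$-admissible* if it is obtained from $\{1,\dots,d+m\}$ by deleting $j$ elements of $\{1,\dots,d+j-1\}$. Then $S_0=S\cap\{1,\dots,d+j\}$ has exactly $d$ elements and contains $d+j$.

Each coordinate direction is a combination of the $\xi_a$, $a\in S_0$, with bounded coefficients. For $j<m$, deleting an element of $S_0$ from $S$ gives a $(j+1)$-admissible set. By (16) and induction on $j=[p]$, the function $D^p\phi$ is thus a combination, with bounded coefficients, of at most $(2d)^j$ translates of functions $\phi_S$ with $S$ $j$-admissible. It suffices to prove the bounds in (a) and (b) for these $\phi_S$.

The convolution of the $\nu_a$, $a\in S_0$, has constant density $|\det(\xi_a)_{a\in S_0}|^{-1}\le C$ on a parallelepiped. The remaining measures have masses $w_{j+1},\dots,w_m$. Hence $0\le\phi_S\le Ct_j$, which gives (a).

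The support of $\phi_S$ lies within $(m+2)w_j$ of the hyperplane spanned by the $\xi_a$, $a\in S_0\setminus\{d+j\}$. Only finitely many such hyperplanes occur, and none contains $v$. This gives (b). ∎

For an integer $R\ge1$, define
$$\phi_{z,l}=\phi(\cdot-z-lhv/R),\qquad l=1,\dots,R.$$
These functions are supported in a ball of radius $Ch$ about $z$, which we call a *cell*. For small $h$, choose a set $Z$ of centres, with $|Z|\asymp h^{-d}$, whose cells are disjoint and contained in $\mathcal X$. By (b), for all $x$ and $[p]=j\le m$,
$$\#\{(z,l):D^p\phi_{z,l}(x)\ne0\}\le C(1+Rw_j/h).\tag{17}$$

*Proof of Theorem 3.1(ii).* *The set.* Let $B_*$ consist of the finite sums $y=\sum_{a\ge3}y_ae_a$ such that
$$\|y\|^\tau\sum_{a:\,y_a\ne0}\log a\le1.\tag{18}$$
It lies in the unit ball. Let $\epsilon<1$ and $T=\epsilon^{-\tau}$. A member of $B_*$ outside $\mathcal B(0,\epsilon)$ has support $S$ with $|S|\le\sum_{a\in S}\log a\le T$, and has norm at most $|S|^{-1/\tau}$. The number of such supports is at most
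$$e^{2T}\sum_S\prod_{a\in S}a^{-2}\le e^{2T}\prod_{a\ge3}(1+a^{-2})\le Ce^{2T}.$$
For each $S$, the ball of radius $|S|^{-1/\tau}$ in $\mathbb R^S$ has an $\epsilon$-cover of size at most
$$3^{|S|}(T/|S|)^{|S|/\tau}\le3^Te^{T/\tau}.$$
Hence $H(\epsilon,B_*)\le C\epsilon^{-\tau}$. This argument works for every $\tau>0$. A small multiple of $B_*$ meets any prescribed $M$ and $K_B$, so it suffices to prove the lower bound for $B_*$.

*The functions.* For large real $u$, use the construction above with
$$w_j=u^{-\rho^{\min\{i,\,m-j\}}},\qquad h=u^{-\rho^i},\qquad R=\lceil uh\rceil.$$
The number of bumps is $n=R|Z|\asymp u^{1+(d-1)\rho^i}$. Since $uw_j\ge1$, the right side of (17) is at most $Cuw_j$. With $k=\min\{i,m-j\}$, we have $uw_j=u^{1-\rho^k}$ and
$$t_j\le w_{m-k+1}\cdots w_m=u^{-(1-\rho^k)/(1-\rho)}=(uw_j)^{-1/2-1/\tau}.\tag{19}$$

Split $\{3,\dots,n^2+2\}$ into $n$ blocks of size $n$, one for each pair $(z,l)$. For each choice $\omega$ of one index from every block, set
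$$g_\omega=c_0(\log n)^{-1/\tau}\sum_{z,l}\phi_{z,l}\,e_{\omega(z,l)}.$$
For $[p]=j\le m$, the vector $y=D^pg_\omega(x)$ has at most $Cuw_j$ nonzero coordinates. Each has absolute value at most $Cc_0(\log n)^{-1/\tau}t_j$. By (19), the left side of (18) is at most
$$Cc_0^\tau\,(uw_j)^{1+\tau/2}\,t_j^\tau\le Cc_0^\tau.$$
So $g_\omega\in\mathcal G^m_{B_*}$ if $c_0$ is a sufficiently small constant.

*Separation.* At most $2^nn^{n/2}$ of the $n^n$ choices differ from a given one in at most $n/2$ places. Greedy selection therefore gives at least $(n/4)^{n/2}$ choices that pairwise differ in more than $n/2$ places. For two of these,
$$\|g_\omega-g_{\omega'}\|_\infty\ge\|g_\omega-g_{\omega'}\|_{L^2}\ge c(\log n)^{-1/\tau}\Big(n\int\phi^2\Big)^{1/2}\ge c(\log n)^{-1/\tau}\sqrt R\,t_0.$$
Since $t_0=h^{m-i}(uh)^{-1/2-1/\tau}$ and $\kappa=\kappa_i$,
$$\sqrt R\,t_0\ge u^{-\sigma_i-(m-i)\rho^i}\asymp n^{-1/\kappa}.$$
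Thus, in both norms, the $\delta$-entropy is at least $cn\log n$ whenever $\delta\le cn^{-1/\kappa}(\log n)^{-1/\tau}$. Given small $\delta$, choose $u$ so that this condition holds with $n\asymp\delta^{-\kappa}L^{-\kappa/\tau}$. The claimed bound follows. ∎

#### The remaining theorems

*Proof of Theorem 3.2.* Under either hypothesis, Lemma 2.1 gives
$$H(\epsilon,\operatorname{aco}B)\le K\epsilon^{-\mu}\log^2(2/\epsilon)\qquad(\epsilon\le1),$$
and this entropy is zero for $\epsilon\ge1$. Use (7) with $J=0$ and $\delta_j=\delta/L$. There are $O(L)$ terms. Since $d\le m\mu$, each is at most $K(L/\delta)^\mu L^2$. This proves the general upper bound.

Now let $\tau\ne d/m$, and suppose that $B$ is convex or $\mu>2$. If $\tau>d/m$, Lemma 2.1 lets us apply (9) with $\gamma=\tau$ and $J=0$. If $\tau<d/m$, we apply (8), with $\gamma=\tau$ in the convex case and with any $\gamma\in(\max\{2,\tau\},d/m)$ otherwise. Each case gives $K\delta^{-\mu}$.

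For the converse, $0\in B$, so $\mathcal G^m_B$ contains all constant functions with values in $B$. Hence $H(\delta,\mathcal G^m_B)\ge H(\delta,B)$. The segment supplies a scaled copy of the real-valued smooth class, whose entropy has order $\delta^{-d/m}$ (Kolmogorov and Tikhomirov, 1959).

Finally, $B_*$ meets the assumptions of the converse. It contains a segment centred at $0$ along $e_3$. It also contains the orthogonal vectors $(\log a)^{-1/\tau}e_a$, $a\ge3$, which force $H(\epsilon,B_*)\ge c\epsilon^{-\tau}$ for small $\epsilon$. ∎

*Proof of Theorem 3.3.* (i) Theorem 2.2 gives $H(\epsilon,\operatorname{aco}B)\le K\epsilon^{-\gamma}$ with $\gamma=2\tau/(2+\tau)$, and $\beta=1-d/(m\gamma)$. If $\beta<0$, apply (8). If $\beta>0$, apply (9) with $2^{Jm}\delta\asymp L^{-1/\gamma}$. Since $H(\delta,B)\le KL$, the resulting bound is $K2^{Jd}L\le K\delta^{-d/m}L^\beta$.

(ii) For each large integer $R$, construct the bumps with
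$$w_0=\dots=w_{m-1}=h=4^{-R},\qquad w_m=h/(4R).$$
For signs $\omega_{z,l}\in\{-1,1\}$, put
$$g_{R,\omega}=R^{-1/\tau}\sum_{z,l}\omega_{z,l}\,\phi_{z,l}\,e_l.$$
Let $B$ be the set of all values $D^pg_{R,\omega}(x)$, over all $R$, $\omega$, $x$ and $[p]\le m$. Then every $g_{R,\omega}$ belongs to $\mathcal G^m_B$.

By (17), a value with $[p]=m$ has at most $C_0=C_0(d,m)$ nonzero coordinates. If $d=1$, we may take $C_0=1$. Indeed, by (16), $\phi^{(m)}$ is then supported in $h\mathbb Z+[-w_m,2w_m]$, while the shifts $lh/R$ are at least $4w_m$ apart modulo $h$.

These values are therefore sums of $C_0$ members of
$$\Sigma=\{te_l:l\ge1,\ |t|\le Cl^{-1/\tau}\}.$$
Since $\tau>1$, for $\epsilon\le1$ we have
$$N(\epsilon,\Sigma)\le1+\sum_{l\le(C/\epsilon)^\tau}Cl^{-1/\tau}/\epsilon\le C\epsilon^{-\tau}.$$

For $[p]<m$, Lemma 3.10(a) gives $\|D^pg_{R,\omega}\|_\infty\le Ch$. These derivatives are $C$-Lipschitz, because all derivatives up to order $m$ are bounded by $C$. On a cell, each is one of $2^R$ functions up to translation.

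For fixed $R$, their values thus lie in $\mathcal B(0,\epsilon)$ if $Ch\le\epsilon$. Otherwise they are covered by $C2^R(h/\epsilon)^d$ balls of radius $\epsilon$. Summing over $R$ gives at most $C\epsilon^{-d}$ balls. Altogether,
$$N(\epsilon,B)\le C\epsilon^{-\max\{C_0\tau,\,d\}}\qquad(\epsilon\le1),$$
which proves the assertions about the size of $B$.

Let $n=R|Z|\asymp Rh^{-d}$. The Varshamov–Gilbert bound gives $e^{cn}$ sign vectors that pairwise differ in at least $n/8$ places. As before, the corresponding functions are at distance at least
$$cR^{-1/\tau}\sqrt R\,t_0\ge3\delta_R,\qquad\text{where }\delta_R=c\,h^mR^{-1/2-1/\tau}.$$
Therefore $H(\delta_R,\mathcal G^m_B)\ge cRh^{-d}\asymp\delta_R^{-d/m}R^\beta$. Since $R\asymp\log(1/\delta_R)$ and $\delta_R/\delta_{R+1}$ is bounded, monotonicity extends the bound to all small $\delta$. ∎

## 4 Applications to Statistical Learning Theory

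We return to the two learning problems considered by Park and Muandet. Let $B$ satisfy (exp) with $\tau<2$, and let $d<2m$. By Theorem 3.1 and (3),
$$H(\delta,\mathcal G^m_B)\le K\delta^{-\kappa}\qquad\text{with }\kappa<2.$$
For exceptional $\tau$, replace $\kappa$ throughout this section by any number in $(\kappa,2)$.

### 4.1 Least-Squares Regression with Fixed Design

Suppose that $Y_l=g_0(x_l)+\varepsilon_l$ for $l=1,\dots,n$. Here $g_0\in\mathcal G^m_B$, and the $\varepsilon_l$ are independent centred Gaussian vectors whose covariances have trace one. Write $\|g\|_n^2=n^{-1}\sum_l\|g(x_l)\|^2$. Ignoring questions of measurability, any least-squares estimator $\hat g_n$ over $\mathcal G^m_B$ satisfies
$$\|\hat g_n-g_0\|_n=O_P\big(n^{-1/(2+\kappa)}\big).$$

This follows from the peeling argument of van de Geer (2000). The Gaussian process $W(g)=n^{-1}\sum_l\langle\varepsilon_l,(g-g_0)(x_l)\rangle$ has increments with standard deviation at most $n^{-1/2}\|g-g'\|_n$. Dudley's bound gives
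$$\mathbb E\sup_{\|g-g_0\|_n\le r}W(g)\le Kn^{-1/2}r^{1-\kappa/2}.$$
By minimality, $\|\hat g_n-g_0\|_n^2\le2W(\hat g_n)$. Markov's inequality on dyadic shells then yields $\mathbb P(\|\hat g_n-g_0\|_n>r)\le Kn^{-1/2}r^{-1-\kappa/2}$, as required.

The earlier entropy bound gives the slower rate $n^{-1/(2+d/m+\tau)}$ by this argument, and only when $d/m+\tau<2$. We make no claim of minimax optimality.

### 4.2 Empirical Risk Minimisation with Lipschitz Loss

Composing $\mathcal G^m_B$ with a bounded loss that is uniformly Lipschitz in the prediction changes covering radii by at most a constant factor. The resulting real-valued class has a finite uniform entropy integral by Corollary 3.4. Symmetrisation and Dudley's bound then give excess risk $O_P(n^{-1/2})$ for empirical risk minimisation over $\mathcal G^m_B$ with i.i.d. data, throughout the range $\tau<2$, $d<2m$.

## 5 Discussion & Future Directions

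We have determined the worst-case entropy exponent of $\mathcal G^m_B$ under (exp) for all $d$, $m$ and $\tau$. The order is determined up to constants except in three boundary situations, where a power of $\log(1/\delta)$ separates our bounds: exceptional $\tau$, the case $\max\{d/m,\tau\}=2$, and the case $\tau=d/m>2$.

Under (box), we have not determined the best power of the logarithm for a given $\tau$ when $d\ge2$ and $\beta>0$, nor the exact order when $\beta=0$.

Hilbert space geometry enters the upper bounds through the convex hull estimates and one orthogonal projection. It is natural to ask for the analogue of $\kappa$ in Banach spaces of type $p$, where convex hull estimates are also available (Carl et al., 1999).
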